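# THE LINEAR BUCKLING CONSTRAINT IN FREE MATERIAL OPTIMIZATION: SHARP LOSS UNDER H-CONVERGENCE AND NONEXISTENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free material optimization with displacement and stress constraints has solutions because these constraints pass to H-limits. We show that the linear buckling constraint does not, and we determine the worst possible loss. Let the material eigenvalues lie in $[\alpha,\beta]$ and let all principal stresses be at most $s\ge0$. Then an H-limit of stable designs has critical load factor at least
$$\alpha\beta\Big/\Big(\sqrt{(\alpha+2s)(\beta+2s)}-2s\Big)^2 .$$
Over all domains and loads this bound is sharp in two and three dimensions, also under the usual trace and volume constraints. It equals one only when tension is excluded. For every contrast $\beta/\alpha>1$ and every $s>0$ we construct a single-load tracking problem with a buckling constraint that has no solution. On suitable meshes its design discretizations have solutions, and all their H-accumulation points are unstable.

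**Key words.** free material optimization, linear buckling, H-convergence, laminates, nonexistence

**AMS subject classifications.** 74P05, 74G60, 74Q20, 49J45

## 1. Introduction

In free material optimization (FMO) one chooses the whole elasticity tensor at each point of a body [2]. Haslinger, Kočvara, Leugering and Stingl [5] name two kinds of failure that the basic model ignores: excessive stress and loss of stability. They use H-convergence to prove existence and approximation theorems for problems with stress and displacement constraints. Their theorems do not cover stability, although the linear buckling constraint had already been used in discretized FMO [6].

We ask whether their theory extends to this constraint. The answer is governed by the function
$$K(q)=\frac{\big(\sqrt{(\alpha+q)(\beta+q)}-q\big)^2}{\alpha\beta}\quad(0\le q<\infty),\qquad K(\infty)=\frac{(\alpha+\beta)^2}{4\alpha\beta},\tag{1.1}$$
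where $\alpha<\beta$ are the extreme eigenvalues that an admissible material can have. It increases strictly and continuously from $K(0)=1$ to the Kantorovich constant $K(\infty)$. Let $s\in[0,\infty]$ be an upper bound on the principal stresses. In dimensions two and three we prove the following.

- An H-limit of stable designs is stable up to the fraction $1/K(2s)$ of the design load (Theorem 2.3). In particular, the existence theorem of [5] does extend when $s=0$.
- For each $s>0$, no larger fraction is valid for all domains and loads (Theorem 4.1).
- For each $s>0$ there is a single-load tracking problem with a buckling constraint and no solution (Theorem 4.3). Its target is a limit of displacements of stable designs. Yet every design that attains the target has critical load factor at most $\Lambda$, where $\Lambda\in(1/K(s),1)$ can be prescribed.

We also obtain nonexistence for minimum compliance with one additional convex displacement constraint, and a discretization whose limits are infeasible.

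The loss can be large. For the material bounds used in the computations of [5], $\varepsilon=10^{-4}$ and $\bar\rho=1$, its sharp value is as follows, to two digits.

| $s$ | $0$ | $10^{-4}$ | $10^{-3}$ | $10^{-2}$ | $10^{-1}$ | $\infty$ |
|---|---|---|---|---|---|---|
| $K(2s)$ | 1 | 2.9 | 19 | 150 | 840 | 2500 |

Homogenized tensors have long been used in design against buckling [10]. A known danger is that a microstructure may buckle *before* its homogenized counterpart [3, 4]. That effect does not obstruct existence proofs, which need only upper semicontinuity of the critical load. Here the microstructure buckles *later*.

The mechanical reason is classical: prestress enters the cell problem for the incremental moduli [4]. Related failures of commutation are known for prestressed composites [9] and for rods with periodic dead loads [12]. We know of no earlier sharp bound for the loss along arbitrary H-convergent sequences, and of no earlier nonexistence example for uniformly elliptic FMO with a buckling constraint.

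Section 2 contains the model and the lower bound. In Section 3 we build a family of structures with explicit stresses, and Section 4 uses it for the counterexamples.

Throughout, $N\in\{2,3\}$, $\bar N=N(N+1)/2$, and $\mathbf i_1,\dots,\mathbf i_N$ are the coordinate vectors. Matrices carry the Frobenius product $\langle\cdot,\cdot\rangle$, and $\preccurlyeq$ is the order of quadratic forms. A material is a symmetric operator on the $\bar N$-dimensional space $\mathbb S^N$ of symmetric matrices. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$.

## 2. The model and the critical load of H-limits

### 2.1. FMO with a stability constraint

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain. It is clamped on a nonempty open set $\Gamma_0\subset\partial\Omega$ and loaded by $f\in L^2(\Gamma;\mathbb R^N)$ on the remaining boundary $\Gamma$. Put
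$$\mathcal V=\{w\in H^1(\Omega;\mathbb R^N): w=0\text{ on }\Gamma_0\},\qquad a_E(u,w)=(Ee(u),e(w)),$$
where $e(w)$ is the symmetric gradient. As in [5], the admissible designs are
$$\mathcal E^\varepsilon=\Big\{E:\ E\succcurlyeq\varepsilon I,\ \operatorname{Tr}E\le\bar\rho\ \text{ a.e.},\ \int_\Omega\operatorname{Tr}E\,dx\le\vartheta|\Omega|\Big\}.$$
The numbers $\varepsilon>0$ and $\bar\rho,\vartheta>\bar N\varepsilon$ are arbitrary and fixed. Every admissible design satisfies $\alpha I\preccurlyeq E\preccurlyeq\beta I$ with
$$\alpha=\varepsilon,\qquad\beta=\bar\rho-(\bar N-1)\varepsilon .$$
The displacement $u_E\in\mathcal V$ solves $a_E(u_E,w)=\int_\Gamma f\cdot w$ for all $w\in\mathcal V$. The stress is $\sigma_E=Ee(u_E)$.

The geometric stiffness of a stress field $\sigma$ is
$$\mathcal G(\sigma,w)=\int_\Omega\langle\sigma,\nabla w^\top\nabla w\rangle\,dx .$$

**DEFINITION 2.1.** *The critical load factor of $E$ is*
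$$\lambda(E)=\sup\{\lambda\ge0:\ a_E(w,w)+\lambda\,\mathcal G(\sigma_E,w)\ge0\ \text{ for all }w\in\mathcal V\cap W^{1,\infty}\}.$$
*The design is stable if $\lambda(E)\ge1$.*

This is the continuum form of the matrix inequality in [6]. Lipschitz test functions make it meaningful for unbounded stresses. In our examples, stability is proved for all $w\in\mathcal V$ and instability with a Lipschitz $w$, so this choice plays no role there.

For $s\in[0,\infty]$ let
$$\mathcal S_s=\{E\in\mathcal E^\varepsilon:\ \lambda(E)\ge1,\ \sigma_E\preccurlyeq sI\text{ a.e.}\}.$$
The last condition is void for $s=\infty$.

### 2.2. Tools from H-convergence

We use the following standard facts; see [1, Section 1.4] and [11]. H-convergence of materials between $\alpha I$ and $\beta I$ is metrizable. If $E_n\xrightarrow{H}E^*$, then $u_{E_n}\rightharpoonup u_{E^*}$ in $\mathcal V$ and $\sigma_{E_n}\rightharpoonup\sigma_{E^*}$ in $L^2$. More generally, for open $\omega\subset\Omega$,
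$$\left.\begin{array}{l}z_n\rightharpoonup z\text{ in }H^1(\omega)\\ \operatorname{div}(E_ne(z_n))\text{ converges in }H^{-1}(\omega)\end{array}\right\}\ \Longrightarrow\ E_ne(z_n)\rightharpoonup E^*e(z)\text{ in }L^2(\omega).\tag{2.1}$$

The set $\mathcal E^\varepsilon$ is H-compact. So are its subsets defined by weakly lower semicontinuous constraints on $u_E$ and $\sigma_E$ [5, Lemma 2.5 and Theorem 2.8].

### 2.3. A lower bound for the critical load

For a positive 1-periodic step function $\mu$ and $q\ge0$, put
$$h_q=\Big(\int_0^1\frac{dy}{\mu(y)+q}\Big)^{-1}-q.\tag{2.2}$$
Thus $h_0$ is the harmonic mean of $\mu$.

**LEMMA 2.2.** *Let $0\le q<\infty$ and*
$$\Phi_q(h)=h+\frac{q(h-\alpha)(\beta-h)}{\alpha\beta+qh}.$$
*Then $\max_{\alpha\le h\le\beta}\Phi_q(h)/h=K(q)$. Moreover, there are two-valued functions $\mu$ with values in $(\alpha,\beta)$ for which $h_q/h_0$ is arbitrarily close to $K(q)$.*

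*Proof.* Put $M=(\alpha+q)(\beta+q)$ and $y=q+\alpha\beta/h\in[\alpha+q,\beta+q]$. Then $\Phi_q(h)=M/y-q$, and
$$\alpha\beta\,\Phi_q(h)/h=M+q^2-q(y+M/y).$$
The maximum is $(\sqrt M-q)^2$, attained at $y=\sqrt M$.

If $\mu$ takes only the values $\alpha$ and $\beta$, then $1/(\mu+q)=(q+\alpha\beta/\mu)/M$. Averaging gives $h_q=\Phi_q(h_0)$. Choose the proportions so that $h_0$ is a maximizer, and then move both values slightly into $(\alpha,\beta)$. $\square$

The next proof combines the usual argument for the Kantorovich inequality (cf. [7]) with a device from the theory of cross-property bounds (cf. [8]): the corrector of one problem serves as a trial field for another.

**THEOREM 2.3.** *Let $s\in[0,\infty]$, $E_n\in\mathcal S_s$ and $E_n\xrightarrow{H}E^*$. Then $\sigma_{E^*}\preccurlyeq sI$ and*
$$\lambda(E^*)\ge1/K(2s).$$

*Proof.* Write $\sigma_n$ and $\sigma^*$ for the stresses. The stress bound passes to weak limits. Fix $w\in\mathcal V\cap W^{1,\infty}$ with $\|e(w)\|=1$, and put $h=a_{E^*}(w,w)\in[\alpha,\beta]$. We must show that $K(2s)h+\mathcal G(\sigma^*,w)\ge0$.

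*Step 1: correctors.* Define $\varphi_n\in H_0^1(\Omega;\mathbb R^N)$ by
$$a_{E_n}(w+\varphi_n,\psi)=a_{E^*}(w,\psi)\qquad\text{for all }\psi\in H^1_0(\Omega;\mathbb R^N).$$
This sequence is bounded. By (2.1), each weak limit $\varphi$ satisfies $a_{E^*}(\varphi,\psi)=0$ for all such $\psi$. Hence $\varphi_n\rightharpoonup0$.

Put $A=e(w)$, $Z_n=e(\varphi_n)$ and $Y_n=A+Z_n$. By (2.1) and the equation for $\varphi_n$,
$$(E_nY_n,A)\to h,\qquad(E_nY_n,Z_n)\to0,\qquad(E_nY_n,Y_n)\to h,\qquad(A,Z_n)\to0.$$
Pass to a subsequence along which $(E_nZ_n,Z_n)\to D$ and $\|Z_n\|^2\to V$. Since $A+tZ_n=Y_n-(1-t)Z_n$,
$$a_{E_n}(w+t\varphi_n,w+t\varphi_n)\to h+(1-t)^2D\qquad(t\in\mathbb R).\tag{2.3}$$

*Step 2: bounds for $D$ and $V$.* Apply $E_n^2+\alpha\beta I\preccurlyeq(\alpha+\beta)E_n$ to $Y_n$ and use $\|E_nY_n\|\ge(E_nY_n,A)$. In the limit,
$$h^2+\alpha\beta(1+V)\le(\alpha+\beta)h .$$
Next apply $E_n+\alpha\beta E_n^{-1}\preccurlyeq(\alpha+\beta)I$ to $A$. Use (2.3) with $t=0$ and the inequality $(E_n^{-1}A,A)(E_nY_n,Y_n)\ge(A,Y_n)^2\to1$. This gives
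$$h+D+\alpha\beta/h\le\alpha+\beta.$$
With $P=(h-\alpha)(\beta-h)$, the two estimates read
$$V\le\frac P{\alpha\beta},\qquad D\le\frac Ph.\tag{2.4}$$

If $s=\infty$, test the stability of $E_n$ with $w$. We obtain
$$-\mathcal G(\sigma^*,w)\le h+D\le\alpha+\beta-\alpha\beta/h\le K(\infty)h,$$
as required.

*Step 3: finite $s$.* Test the stability of $E_n$ with $j^{-1}\psi(x)\sin(j\xi\cdot x)\mathbf i_1$, where $\psi\in C_c^\infty(\Omega)$ and $|\xi|=1$. Letting $j\to\infty$ gives $\int\psi^2(\beta+\sigma_n\xi\cdot\xi)\,dx\ge0$. Thus $-\beta I\preccurlyeq\sigma_n\preccurlyeq sI$. By density, the stability inequality therefore holds for $w+t\varphi_n$.

Since $\operatorname{div}\sigma_n=0$, for all $i,k$ we have
$$\sum_j(\sigma_n)_{ij}\,\partial_j(\varphi_n)_k=\sum_j\partial_j\big((\sigma_n)_{ij}(\varphi_n)_k\big).$$
The right side tends to zero in distributions, and the left side is bounded in $L^2$. So both tend weakly to zero in $L^2$, and the mixed term in $\mathcal G(\sigma_n,w+t\varphi_n)$ tends to zero.

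Korn's inequality in $H_0^1$ gives $\mathcal G(\sigma_n,\varphi_n)\le s\|\nabla\varphi_n\|^2\le2s\|Z_n\|^2$. With (2.3) and (2.4) we conclude that
$$-\mathcal G(\sigma^*,w)\le h+(1-t)^2\frac Ph+2st^2\frac P{\alpha\beta}.$$
For $t=\alpha\beta/(\alpha\beta+2sh)$ the right side equals $\Phi_{2s}(h)$, which is at most $K(2s)h$. $\square$

**COROLLARY 2.4.** *Let $\mathcal F\subset\mathcal E^\varepsilon$ be H-compact with $\mathcal F\cap\mathcal S_s\ne\emptyset$, and let $J:\mathcal F\to\mathbb R$ be H-lower semicontinuous. Then some $E^*\in\mathcal F$ satisfies*
$$J(E^*)\le\inf_{\mathcal F\cap\mathcal S_s}J,\qquad\sigma_{E^*}\preccurlyeq sI,\qquad\lambda(E^*)\ge1/K(2s).$$
*For $s=0$ this design minimizes $J$ over $\mathcal F\cap\mathcal S_0$.*

*Proof.* Apply Theorem 2.3 to an H-convergent minimizing sequence. $\square$

## 3. A body on two slender legs

Our structures consist of a lightly compressed body held by two thin legs in tension. The compression favors a rotation of the body, and the legs resist it. As Step 3 above shows, an unbounded compressive stress at a corner would destroy stability. We therefore prescribe a piecewise constant state first and choose the material and load afterwards.

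### 3.1. Piecewise constant states

Let
$$\mathcal O=\{(F,\sigma)\in\mathbb R^{N\times N}\times\mathbb S^N:\ \langle\sigma-\alpha e,\beta e-\sigma\rangle>0,\ \ e=\operatorname{sym}F\}.$$
This is an open cone. It is connected, because $\{F:\operatorname{sym}F\ne0\}$ is connected and, for each such $F$, the stress ranges over the open ball with diameter $[\alpha e,\beta e]$.

On $\mathcal O$ we use the familiar rank-one formula
$$\mathsf E(e,\sigma)=\alpha I+\frac{\tau\otimes\tau}{\langle\tau,e\rangle},\qquad\tau=\sigma-\alpha e .$$
The inequality defining $\mathcal O$ says that $|\tau|^2<(\beta-\alpha)\langle\tau,e\rangle$. Hence $\mathsf E$ is continuous, and
$$\mathsf E(e,\sigma)e=\sigma,\qquad\mathsf E(e,\sigma)\succcurlyeq\alpha I,\qquad\operatorname{Tr}\mathsf E(e,\sigma)<\bar\rho.\tag{3.1}$$

Fix the normals $n_1=\mathbf i_N$, $n_2=\mathbf i_N+\mathbf i_1$ and $n_3=\mathbf i_N-\mathbf i_{N-1}$. Put
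$$\mathcal J_i=\{(v\otimes n_i,\tau):\ v\in\mathbb R^N,\ \tau\in\mathbb S^N,\ \tau n_i=0\}.$$
These are the jumps of $(\nabla u,\sigma)$ across a plane with normal $n_i$ that allow the displacement and the traction to be continuous. A *chain* is a finite sequence of states in which each consecutive difference lies in some $\mathcal J_i$.

**LEMMA 3.1.** *Any two points of a connected open subset of $\mathbb R^{N\times N}\times\mathbb S^N$ are joined by a chain in that subset.*

*Proof.* The $n_i$ span $\mathbb R^N$, so the matrices $v\otimes n_i$ span $\mathbb R^{N\times N}$. Suppose a symmetric matrix is orthogonal to all the matrices $\tau$ above. Then its quadratic form vanishes on the three distinct hyperplanes $n_i^\perp$, so it is zero.

Thus $\mathcal J_1+\mathcal J_2+\mathcal J_3$ is the whole space, and every small increment is a sum of three small jumps. The classes of points joined by chains are therefore open. By connectedness there is only one class. $\square$

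### 3.2. Geometry and load

Let $s\in(0,\infty]$. The construction depends on the following data:

- numbers $q\in(0,s)$, $t\in(q/\beta,q/\alpha)$ and $\gamma>0$;
- a matrix $\sigma_L\in\mathbb S^N$ with $\sigma_L\mathbf i_N=q\mathbf i_N$ and $\sigma_L\preccurlyeq qI$;
- a pair $(m,\nu)$ equal to $(\mathbf i_1,\mathbf i_N)$ or to $(\mathbf i_N,\mathbf i_1)$.

The width of the legs is $d=2^{-j}$. Constants $C$ may depend on the data but not on $d$. Unless stated otherwise, $o(1)$ refers to $d\to0$.

For $N=2$ the body is
$$B=\begin{cases}(-2,2)\times(0,1)&\text{if }m=\mathbf i_1,\\[2pt] \big((-2,1)\times(-1,2)\big)\setminus\big([-1,1]\times[-\tfrac12,1]\big)&\text{if }m=\mathbf i_N.\end{cases}$$
For $N=3$ take this set in the variables $(x_1,x_3)$ and let $|x_2|<1$. In each case the points $\pm m$ lie inside horizontal faces of $B$, with $B$ above them.

In the local coordinates $\xi=x\mp m$, attach the two legs
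$$\{|\xi_i|<d/2\text{ for }i<N,\quad-1<\xi_N\le0\}.$$
The result is a polyhedral Lipschitz domain $\Omega$. The clamped set $\Gamma_0$ consists of the two bottom faces $\xi_N=-1$.

Put $\Pi=0$ if $N=2$ and $\Pi=\mathbf i_2\otimes\mathbf i_2$ if $N=3$. Define
$$S=2\gamma(2\Pi-\nu\otimes\nu).\qquad\text{Then}\quad Sm=0,\quad\langle S,I-\Pi\rangle=-2\gamma.\tag{3.2}$$
Choose $\mu_B\in(\alpha,\beta)$ with $\bar N\alpha+\mu_B-\alpha<\vartheta$. For a small fixed $p_0\in(0,q)$, both states
$$\Xi_0=\big(t\,\mathbf i_N\otimes\mathbf i_N,\ p_0I+(q-p_0)\mathbf i_N\otimes\mathbf i_N\big),\qquad\Xi_B=|B|^{-1}(S/\mu_B,\ S)$$
belong to $\mathcal O$.

The segment from $\Xi_0$ to $\Xi_0/2$ lies in the open set $\mathcal O\cap\{0\prec\sigma\prec sI\}$. Fix a chain between its endpoints in this set. Fix also a chain from $\Xi_0$ to $\Xi_B$ in $\mathcal O$. Concatenate $(N-1)j$ successively halved copies of the first chain, followed by the second chain multiplied by $d^{N-1}$. We obtain a chain
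$$\Xi_0,\ \Xi_1,\ \dots,\ \Xi_M=d^{N-1}\Xi_B\quad\text{in }\mathcal O,\qquad M\le Cj.$$

Let $\eta=2(M+1)d=o(1)$ and $\ell=1-\eta$. Split each leg into a lower part $L_\pm=\{\xi_N<-\eta\}$ and a transition part $T_\pm=\{\xi_N>-\eta\}$. Put $U=B\cup T_+\cup T_-$. We define a state $(u^0,\sigma^0)$ as follows.

- In $L_\pm$, let $u^0=t(1+\xi_N)\mathbf i_N$ and $\sigma^0=\sigma_L$.
- Cut $T_\pm$ by $M$ planes. The $i$th plane meets the axis of the leg at $\xi_N=-\eta+2id$, and its normal is the one belonging to $\Xi_i-\Xi_{i-1}$. The planes do not meet inside the leg. On the successive pieces let $(\nabla u^0,\sigma^0)=\Xi_0,\dots,\Xi_M$, with $u^0$ continuous.
- In $B$, let $(\nabla u^0,\sigma^0)=\Xi_M$. The two legs are identical, so $u^0(m)=u^0(-m)$. Since $Sm=0$, one affine function on $B$ matches both legs.

Thus $u^0\in\mathcal V$ and $\operatorname{div}\sigma^0=0$. We take the piecewise constant load $f=\sigma^0n$ on $\Gamma$. For small $d$,
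$$|\nabla u^0|+|\sigma^0|\le C,\qquad\sigma^0\preccurlyeq sI\ \text{ in }\Omega,\qquad\sigma^0\succcurlyeq-Cd^{N-1}I\ \text{ in }T_\pm.\tag{3.3}$$
Whenever $E\in\mathcal E^\varepsilon$ and $u\in\mathcal V$ satisfy $Ee(u)=\sigma^0$, we have $u_E=u$.

On $U$ put $E_U=\mathsf E(e(u^0),\sigma^0)$. Its trace on $B$ is $\bar N\alpha+\mu_B-\alpha<\vartheta$, and the legs have total volume $2d^{N-1}$. Hence, for small $d$, every extension of $E_U$ with trace at most $\bar\rho$ satisfies the volume constraint with a fixed positive margin.

### 3.3. A stability criterion

For $w\in\mathcal V$, let $w_\pm$ be the mean of $w$ over the upper end face of $L_\pm$. Put
$$\mathcal I_\pm(E,w)=\int_{L_\pm}\big(\langle Ee(w),e(w)\rangle+\langle\sigma_L,\nabla w^\top\nabla w\rangle\big)\,dx .$$

**PROPOSITION 3.2.** *Let $R(v)=\sum_iR_iv_i^2$ have positive coefficients independent of $d$, and suppose that $R(\nu)>\gamma$. For all sufficiently small $d$ the following holds. If $E\in\mathcal E^\varepsilon$ has stress $\sigma^0$ and*
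$$\mathcal I_\pm(E,w)\ge d^{N-1}R(w_\pm)\qquad\text{for all }w\in\mathcal V,\tag{3.4}$$
*then $E\in\mathcal S_s$.*

*Proof.* Let $w\in\mathcal V$. Korn's inequality on $B$ provides a rigid motion $r(x)=r_0+Wx$, with $W$ skew, such that $z=w-r$ satisfies $\|z\|_{H^1(B)}\le C\|e(w)\|_B$. Put
$$\mathcal N^2=\|e(w)\|_U^2+d^{N-1}(|r_0|^2+|W|^2).$$
All error terms below are uniform in $w$ and $E$.

Divide $T_\pm$, from the top down, into cubes $Q_1,\dots,Q_{2M+2}$ of side $d$. Let $Q_0\subset B$ be the cube above $Q_1$. On $Q_{i-1}\cup Q_i$, Korn's inequality approximates $\nabla z$ by one constant matrix, with a constant independent of $d$. The two cubes have equal volume, so
$$\|\nabla z\|_{Q_i}\le\|\nabla z\|_{Q_{i-1}}+C\|e(w)\|_{Q_{i-1}\cup Q_i}.$$
Summation and the Cauchy–Schwarz inequality give
$$\|\nabla z\|_U^2\le Cj^2\|e(w)\|_U^2.\tag{3.5}$$

Let $\Sigma_\pm\subset\partial B$ be the face along which the leg is attached. Integrate vertically, and use Hölder's inequality with the trace embedding $H^1(B)\to L^4(\partial B)$. The mean $z_\pm$ of $z$ over the upper end of $L_\pm$ then satisfies
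$$d^{N-1}|z_\pm|^2\le2\int_{\Sigma_\pm}|z|^2+2\eta\|\nabla z\|_{T_\pm}^2\le C\big(d^{(N-1)/2}+\eta j^2\big)\|e(w)\|_U^2=o(1)\mathcal N^2 .$$
Since $w_\pm=r_0\pm Wm-\eta W\mathbf i_N+z_\pm$, assumption (3.4) yields
$$\mathcal I_+(E,w)+\mathcal I_-(E,w)\ge2d^{N-1}\big(R(r_0)+R(Wm)\big)-o(1)\mathcal N^2 .$$

On $B$ we have $\sigma^0=d^{N-1}S/|B|$ and $\nabla w=W+\nabla z$. The geometric term on $B$ is therefore $d^{N-1}\langle S,W^\top W\rangle+o(1)\mathcal N^2$. By (3.3) and (3.5), the geometric term on $T_\pm$ is at least
$$-Cd^{N-1}\big(|T_\pm|\,|W|^2+j^2\|e(w)\|_U^2\big)=-o(1)\mathcal N^2.$$
Adding these estimates, we obtain
$$a_E(w,w)+\mathcal G(\sigma^0,w)\ge\alpha\|e(w)\|_U^2+d^{N-1}\mathcal L(r_0,W)-o(1)\mathcal N^2,\tag{3.6}$$
where $\mathcal L(r_0,W)=2R(r_0)+2R(Wm)+\langle S,W^\top W\rangle$.

Put $\theta=\nu\cdot Wm$. Then
$$R(Wm)\ge R(\nu)\theta^2,\qquad|W\nu|^2\le\theta^2+|W\Pi|^2,\qquad|W|^2=2\theta^2+2|W\Pi|^2.$$
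By (3.2),
$$\mathcal L(r_0,W)\ge2R(r_0)+2(R(\nu)-\gamma)\theta^2+2\gamma|W\Pi|^2 .$$
So $\mathcal L$ is positive definite and independent of $d$. The right side of (3.6) is therefore nonnegative for small $d$. The stress bound is part of (3.3). $\square$

To prove instability we use the following test functions. Let $A$ and $A_\pm$ be affine maps, independent of $d$, with
$$A_\pm(\pm m)=A(\pm m),\qquad A_\pm(\pm m-\mathbf i_N)=0.$$
We write $[A;A_\pm]$ for the function that equals $A$ on $B$ and $A_\pm$ on the legs, except in the two end cubes of each leg. There we interpolate linearly in $\xi_N$, to $A$ at the top and to $0$ at the bottom. This function belongs to $\mathcal V$, and its gradient is bounded by $C$. The end cubes and the sets $T_\pm$ have total volume $o(d^{N-1})$.

## 4. Sharpness and nonexistence

We now fill $L_\pm$ with horizontal layers. Let $\mu$ be 1-periodic with two values $\mu_1<\mu_2$ in $(\alpha,\beta)$, and put
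$$\mu^k(\xi)=\mu\big(k(1+\xi_N)/\ell\big),\qquad k\in\mathbb N.$$
We first fix the data of Section 3.2, then a small $d$, and finally let $k\to\infty$.

### 4.1. Layers in shear: the bound is sharp

**THEOREM 4.1.** *Let $N\in\{2,3\}$, $s\in(0,\infty]$ and $1/K(2s)<\Lambda<1$. There are a polyhedral domain, a clamped set, a piecewise constant load and piecewise constant designs $E_k\in\mathcal S_s$ such that*
$$E_k\xrightarrow{H}E^*,\qquad\lambda(E^*)\le\Lambda .$$
*The designs $E_k$ and $E^*$ all have the same displacement and the same stress.*

*Proof. Step 1: the designs.* By Lemma 2.2 and the continuity of $K$, we can choose $q\in(0,s)$, a function $\mu$ and a number $h$ with
$$h_0/\Lambda<h<h_{2q}.$$
Choose $t$ with $0<q/t-\alpha<\beta-\mu_2$. For $0<p<\min\{\alpha/4,q/2\}$ put
$$\sigma_L=q\,\mathbf i_N\otimes\mathbf i_N-p\,\mathbf i_1\otimes\mathbf i_1+2p\Pi,\qquad E_L=\mathsf E(t\,\mathbf i_N\otimes\mathbf i_N,\sigma_L).$$
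The material $E_L$ is defined for small $p$, and its trace tends to $\bar N\alpha+q/t-\alpha$ as $p\to0$. Fix $p$ so small that $\operatorname{Tr}E_L+\mu_2-\alpha<\bar\rho$.

For $g\ge\alpha$ let $X(g)=-g/(g-2p)$. This function is strictly increasing, takes values in $(-2,-1)$, and satisfies
$$\tfrac g2\,(1+X(g))=pX(g).\tag{4.1}$$
Use the construction of Section 3.2 with $(m,\nu)=(\mathbf i_N,\mathbf i_1)$ and $\gamma=q+pX(h)>0$.

Let $Z=(\mathbf i_1\otimes\mathbf i_N+\mathbf i_N\otimes\mathbf i_1)/\sqrt2$, and note that $E_LZ=\alpha Z$. Define
$$E_k=E_U\ \text{ in }U,\qquad E_k=E_L+(\mu^k-\alpha)\,Z\otimes Z\ \text{ in }L_\pm .$$
For small $d$ these designs are admissible. They satisfy $E_ke(u^0)=\sigma^0$.

For constant $A\in\mathbb S^N$, the field $A+(h_0/\mu^k-1)\langle Z,A\rangle Z$ is a strain on $L_\pm$ and converges weakly to $A$. The material $E_k$ maps it to the constant stress $E_LA+(h_0-\alpha)\langle Z,A\rangle Z$. By H-compactness and (2.1), the sequence $E_k$ H-converges to
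$$E^*=E_U\ \text{ in }U,\qquad E^*=E_L+(h_0-\alpha)\,Z\otimes Z\ \text{ in }L_\pm .$$
This design also has the state $(u^0,\sigma^0)$.

*Step 2: $E_k$ is stable.* Put $F=\nabla w$, and let $\sigma_i$ be the diagonal entries of $\sigma_L$. The form $\alpha|\operatorname{sym}F|^2+\langle\sigma_L,F^\top F\rangle$ is the sum of the terms
$$(\alpha+\sigma_i)F_{ii}^2\qquad\text{and}\qquad\tfrac\alpha2(F_{il}+F_{li})^2+\sigma_lF_{il}^2+\sigma_iF_{li}^2\quad(i<l).$$
Each term is positive definite in its variables. The only case to check is $\sigma_i=-p$, $\sigma_l\ge2p$. There the determinant is $\frac\alpha2(\sigma_l-p)-p\sigma_l\ge\sigma_l(\alpha/4-p)>0$.

Hence there is $c_1>0$, independent of $d$ and $k$, such that the integrand of $\mathcal I_\pm(E_k,w)$ is bounded below both by $c_1|F|^2$ and by
$$\phi_k(F_{N1},F_{1N})+c_1\sum_{i\ne1}F_{iN}^2,\qquad\phi_k(X,Y)=\tfrac12\mu^k(X+Y)^2-pX^2+qY^2.\tag{4.2}$$
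The form $\phi_k$ is positive definite.

Set
$$X_*=X(h_{2q}),\qquad R_1=q+pX_*>\gamma,\qquad Y_k=\frac{(h_{2q}+2q)(1+X_*)}{\mu^k+2q}-X_* .$$
By (2.2), $Y_k$ has mean one. By (4.1),
$$\tfrac12\partial_X\phi_k(X_*,Y_k)=q(1-Y_k),\qquad\tfrac12\partial_Y\phi_k(X_*,Y_k)=R_1 .$$
It follows that $\phi_k(X_*,Y_k)$ has mean $R_1$. By convexity, for every real $\zeta$,
$$\phi_k(F_{N1},F_{1N})\ge2\zeta\big(q(1-Y_k)F_{N1}+R_1F_{1N}\big)-\zeta^2\phi_k(X_*,Y_k).$$

Take $\zeta=(w_\pm)_1/\ell$ and integrate, using $\int_{L_\pm}\partial_Nw\,dx=d^{N-1}w_\pm$. Apply the Cauchy–Schwarz inequality to the other terms in (4.2). With $R(v)=R_1v_1^2+c_1\sum_{i\neq1}v_i^2$ we get
$$\mathcal I_\pm(E_k,w)\ge\frac{d^{N-1}}\ell R(w_\pm)+2q\zeta\int_{L_\pm}(1-Y_k)\,\partial_1w_N\,dx.\tag{4.3}$$

Now keep $d$ fixed. Since $Y_k$ depends only on $\xi_N$, the last integral reduces to integrals of $(1-Y_k)w_N$ over the two faces $|\xi_1|=d/2$. On these faces $1-Y_k\rightharpoonup0$ in $L^2$, and the trace map from $H^1(L_\pm)$ into $L^2$ is compact. So the integral, as a functional of $w\in H^1(L_\pm)$, tends to zero in norm.

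The form $\mathcal I_\pm(E_k,w)$ controls $\|w\|^2_{H^1(L_\pm)}$ uniformly in $k$, because $w$ vanishes on the bottom face. The last term in (4.3) is therefore at most $\delta_k\mathcal I_\pm(E_k,w)$ in absolute value, with $\delta_k\to0$ independent of $w$. Since $\ell<1$, condition (3.4) holds for large $k$. As $R(\nu)=R_1>\gamma$, Proposition 3.2 gives $E_k\in\mathcal S_s$ for small $d$ and all $k\ge k_0(d)$.

*Step 3: $E^*$ is unstable.* Put $X=X(h)$ and
$$w=\big[\,x_N\mathbf i_1-x_1\mathbf i_N;\ \pm\big((1+\xi_N)\mathbf i_1+X\xi_1\mathbf i_N\big)\big].$$
On $B$ we have $e(w)=0$ and $\nabla w^\top\nabla w=I-\Pi$. On the legs, outside the end cubes,
$$e(w)=\pm\frac{1+X}{\sqrt2}Z,\qquad\langle\sigma_L,\nabla w^\top\nabla w\rangle=q-pX^2.$$
By (3.2), (3.3) and (4.1),
$$\begin{aligned}d^{1-N}a_{E^*}(w,w)&=h_0(1+X)^2+o(1),\\ d^{1-N}\mathcal G(\sigma^0,w)&=2(q-pX^2)-2\gamma+o(1)=-h(1+X)^2+o(1).\end{aligned}$$
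Since $X\ne-1$, we obtain $\lambda(E^*)\le h_0/h+o(1)$. This is less than $\Lambda$ for small $d$. Fix such a $d$ and discard the indices $k<k_0(d)$. $\square$

Thus the constant in Theorem 2.3 is optimal for every $s$. So is the constant in Corollary 2.4: take $\mathcal F=\mathcal E^\varepsilon$, and let $J$ be the distance to $E^*$ in a metric for H-convergence.

**REMARK 4.2.** Our examples approach $K(\infty)$ only with large strains, where linear buckling is a poor physical model. A substantial loss occurs at small strains too. For $\varepsilon=10^{-4}$ and $\bar\rho=1$, the proof allows $q=0.005$, $t=0.01$ and $\mu_2=0.49$. Lemma 2.2, with $0.49$ in place of $\beta$, gives a function $\mu$ with $h_{2q}/h_0>75$. Keep the first chain of Section 3.2 close to its segment. For small $d$ we then have $|\nabla u^0|\le0.011$ everywhere and $\lambda(E^*)<1/75$.

### 4.2. Layers in extension: no optimal design

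Theorem 4.1 does not yet give nonexistence for a cost that depends only on the state, since a different design with the same state may be stable. We exclude this by making the strain of the buckling mode in the legs parallel to the strain of the state. The state then determines the stiffness that resists buckling.

**THEOREM 4.3.** *Let $N\in\{2,3\}$, $s\in(0,\infty]$ and $1/K(s)<\Lambda<1$. There are a polyhedral domain, a clamped set, a piecewise constant load, a piecewise affine $u^0\in\mathcal V$ and a number $\delta>0$ such that the following holds for every $\tilde u\in\mathcal V$ with $\|e(\tilde u-u^0)\|_{L^\infty}\le\delta$.*

1. *There are designs $\tilde E_k\in\mathcal S_s$ with $u_{\tilde E_k}-\tilde u\to0$ uniformly.*
2. *Every $E\in\mathcal E^\varepsilon$ with $u_E=\tilde u$ satisfies $\lambda(E)\le\Lambda$.*

*Consequently the tracking problem*
$$\inf_{E\in\mathcal S_s}\|u_E-\tilde u\|^2\tag{4.4}$$
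*has value zero and no solution. The same is true with $\mathcal S_\infty$ in place of $\mathcal S_s$.*

*Proof.* By Lemma 2.2 choose $q\in(0,s)$, $\mu$ and $h$ with $h_0/\Lambda<h<h_q$. Let now $Z=\mathbf i_N\otimes\mathbf i_N$. Use Section 3.2 with
$$\sigma_L=qZ,\qquad t=q/h_0,\qquad\gamma=q+h,\qquad(m,\nu)=(\mathbf i_1,\mathbf i_N).$$

*Step 1: stable approximations.* Define
$$u^k=u^0\ \text{ in }U,\qquad u^k=\Big(\int_{-1}^{\xi_N}\frac q{\mu^k}\Big)\mathbf i_N\ \text{ in }L_\pm .$$
Each $L_\pm$ contains a whole number of periods. So $u^k\in\mathcal V$, and $u^k\to u^0$ uniformly. The design $E_k=\mathsf E(e(u^k),\sigma^0)$ equals $E_U$ in $U$ and $\alpha I+(\mu^k-\alpha)Z\otimes Z$ in $L_\pm$.

For fixed $d$, the pairs $(\nabla u^k,\sigma^0)$ take their values in a finite subset of $\mathcal O$ that does not depend on $k$. Recall that $\mathsf E$ is continuous and that the volume constraint holds with a margin. Hence there is $\delta\in(0,d]$ such that, for all $k$ and all $\tilde u$ as in the statement,
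$$\tilde E_k=\mathsf E\big(e(u^k+\tilde u-u^0),\sigma^0\big)$$
is defined, belongs to $\mathcal E^\varepsilon$, and satisfies $\tilde E_k\succcurlyeq(1-d)E_k$. Its stress is $\sigma^0$ and its displacement is $u^k+\tilde u-u^0$.

Put $R(v)=(h_q+q)v_N^2+q\sum_{i<N}v_i^2$. By the Cauchy–Schwarz inequality and (2.2),
$$\mathcal I_\pm(\tilde E_k,w)\ge(1-d)\int_{L_\pm}\big(\mu^k|\partial_Nw_N|^2+q|\partial_Nw|^2\big)\,dx\ge\frac{1-d}\ell\,d^{N-1}R(w_\pm).$$
We have $\ell\le1-d$ and $R(\nu)=h_q+q>\gamma$. For small $d$, Proposition 3.2 proves assertion 1.

*Step 2: what the displacement determines.* Let $E\in\mathcal E^\varepsilon$ satisfy $u_E=\tilde u$, and put $\sigma=\sigma_E$. All estimates below are uniform in $E$ and $\tilde u$.

First, $|\sigma|\le\beta|e(\tilde u)|\le C$. In $L_\pm$ we have $e(\tilde u)=(q/h_0)Z+O(d)$, and hence
$$\langle EZ,Z\rangle=(h_0/q)\,\sigma_{NN}+O(d)\qquad\text{in }L_\pm.\tag{4.5}$$

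The stresses $\sigma$ and $\sigma^0$ balance the same load, so $(\sigma-\sigma^0,e(v))=0$ for all $v\in\mathcal V$. Apply this to
$$v^1=\big[\,\mathbf i_N;\ (1+\xi_N)\mathbf i_N\big],\qquad v^2=\big[(I-\Pi)x;\ \pm\big((1+\xi_N)\mathbf i_1-\xi_1\mathbf i_N\big)\big].$$
Outside the end cubes, $e(v^1)$ equals $0$ on $B$ and $Z$ on the legs, while $e(v^2)$ equals $I-\Pi$ on $B$ and $0$ on the legs. Therefore
$$d^{1-N}\!\int_{L_+\cup L_-}\!\sigma_{NN}\,dx=2q+o(1),\qquad d^{1-N}\!\int_B\langle\sigma,I-\Pi\rangle\,dx=-2\gamma+o(1).\tag{4.6}$$

*Step 3: instability.* Take
$$w=\big[\,x_1\mathbf i_N-x_N\mathbf i_1;\ \pm(1+\xi_N)\mathbf i_N\big].$$
On $B$ we have $e(w)=0$ and $\nabla w^\top\nabla w=I-\Pi$. On the legs, outside the end cubes, $e(w)=\pm Z$ and $\nabla w^\top\nabla w=Z$. By (4.5) and (4.6),
$$d^{1-N}a_E(w,w)=2h_0+o(1),\qquad d^{1-N}\mathcal G(\sigma,w)=2q-2\gamma+o(1)=-2h+o(1).$$
Thus $\lambda(E)\le h_0/h+o(1)<\Lambda$ for small $d$. This proves assertion 2. $\square$

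For $s=\infty$, the factor in Corollary 2.4 is therefore optimal even within the class of single-load tracking functionals. For finite $s$, our results place the worst loss in that class between $K(s)$ and $K(2s)$.

### 4.3. Compliance and discretization

In both corollaries we use the data of Theorem 4.3. The compliance is $c(E)=\int_\Gamma f\cdot u_E$.

**COROLLARY 4.4.** *Let*
$$g(u)=\|u-u^0\|^2-\int_\Gamma f\cdot(u-u^0),$$
*which is a convex continuous functional on $\mathcal V$. Some $E\in\mathcal S_s$ satisfies $g(u_E)<0$, but the problem*
$$\inf\{c(E):\ E\in\mathcal S_s,\ g(u_E)\le0\}$$
*has no solution.*

*Proof.* Put $c^0=\int_\Gamma f\cdot u^0=(\sigma^0,e(u^0))>0$. No stable design has displacement $u^0$. Hence every feasible design satisfies
$$c(E)\ge c^0+\|u_E-u^0\|^2>c^0.$$
For small $\tau>0$, the target $\tilde u=(1+\tau)u^0$ is covered by Theorem 4.3, and $g(\tilde u)=\tau^2\|u^0\|^2-\tau c^0<0$. The designs $\tilde E_k$ then satisfy $g<0$ for large $k$, and their compliance tends to $(1+\tau)c^0$. So the infimum is $c^0$, and it is not attained. $\square$

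Finally, consider the first-level discretization of [5, Section 3.1]. There the design is constant on each cell of a partition of mesh size $\kappa$, and the state equation is solved exactly.

The designs $E_k$ of Section 4.2 are constant on finitely many polyhedra. We can therefore choose simplicial partitions $\mathcal T_\kappa$, $\kappa\to0$, and indices $k(\kappa)\to\infty$ such that $E_{k(\kappa)}$ is constant on each cell of $\mathcal T_\kappa$.

**COROLLARY 4.5.** *For such partitions and $\tilde u=u^0$, each discretization of (4.4) has a solution $E^*_\kappa$. These solutions have H-accumulation points as $\kappa\to0$, and every such point $E^*$ satisfies $\lambda(E^*)\le\Lambda<1$.*

*Proof.* The discrete feasible set is bounded, lies in a finite-dimensional space, and contains $E_{k(\kappa)}$. It is closed, because uniform convergence of designs implies $L^2$ convergence of stresses. Hence a minimizer exists.

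The optimal value is at most $\|u^{k(\kappa)}-u^0\|^2$, which tends to zero. Accumulation points exist by H-compactness, and each has displacement $u^0$. Assertion 2 of Theorem 4.3 applies. $\square$

Thus neither the existence theorem nor the convergence theorem of [5] (Theorems 2.6 and 3.3 there) remains true for the same class of cost functionals when the linear buckling constraint is added. We have not decided whether a solution always exists when compliance is minimized over $\mathcal S_\infty$ with no further state constraint.
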